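\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed,float,enumitem,hyperref}
\setlist{topsep=2pt,itemsep=1pt}

\newcommand{\mc}{\mathcal}
\newcommand{\msf}{\mathsf}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Or}[1]{\mathcal{O}_{\mathsf{#1}}}
\newcommand{\cost}[1]{C_{\mathsf{#1}}}
\newcommand{\chain}{\mathit{chain}}
\newcommand{\pay}{\mathsf{pay}}
\newcommand{\negl}{\mathsf{negl}}
\newcommand{\fruitp}{\Pi_{\mathsf{fruit}}}
\newcommand{\single}{\Pi_{\mathsf{single}}}
\newcommand{\audit}{\Pi^{S}_{\mathsf{audit}}}
\newcommand{\umax}{U^{\mathsf{max}}_{\mathbf{C}}(\mathcal{E}_{\mathcal{Z},\mathcal{A}})}
\newcommand{\umin}{U^{\mathsf{min}}_{\mathbf{C}}(\mathcal{E}_{\mathcal{Z},\mathcal{H}_{\mathbf{C}}})}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}[theorem]
\newtheorem{proposition}{Proposition}
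\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{On the Centralization of FruitChains:\\ A Single-Pool Equilibrium with Sublinear Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FruitChain was designed to make mining pools unnecessary. Stouka and Zacharias [CSF 23] argued that its miners still gain from sharing the cost of building the Proof-of-Work instance, so that a pool of all $n$ parties is an equilibrium with virtual payoffs (EVP). Over $N$ rounds and with security parameter $\kappa$, their additive error has terms of order $N^{3/4}\log\kappa$ and $N$. We observe that a single member can also free-ride in their pool, so their theorem, as stated, fails for small coalitions.

We give a different single pool over the same oracles and chain validity rules. Whenever mining breaks even for the network as a whole, it is an EVP against coalitions of every size up to $n-1$. For fixed protocol parameters, its error can be made smaller than any given function in $\omega(\sqrt{N\log\kappa})$. As in the earlier work, a coalition that mines for itself must pay for transaction validation; a variant of the pool needs no such restriction. In both cases transactions are confirmed within $O(\sqrt N)$ rounds.

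We also prove two converses for fixed parameters. First, error $\omega(\sqrt{N\log\kappa})$ is necessary for every protocol that obeys the same validation rule, mines at a constant rate with random nonces, and discards unsuccessful hashes. Second, under that rule and for $n\ge3$, every EVP against $n-1$ parties with error $o(N)$, in which delivering messages first is worth $o(N)$, is centralized: on average, at most $\frac{n}{n-1}+o(1)$ parties validate transactions in a round.
\end{abstract}

\section{Introduction}\label{sec:intro}

In Bitcoin~\cite{nakamoto}, miners extend a ledger by solving Proof-of-Work (PoW) puzzles. Most of them work in pools, whose operators decide what the blocks contain. The usual explanation is that pooling makes a miner's income steadier~\cite{rosenfeld}. The FruitChain protocol of Pass and Shi~\cite{fruitchain} addresses this motive by attaching rewards to easy puzzle solutions, called \emph{fruits}, which even a small miner finds often.

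Stouka and Zacharias~\cite{SZ} studied a second motive. Before it can hash, a miner must choose a chain, collect fruits and validate transactions. These tasks produce the \emph{instance} of the puzzle and cost $\cost{lc}$, $\cost{fs}$ and $\cost{tx}$, and a pool pays for them only once. The main theorem of~\cite{SZ} states that a pool of all $n$ parties, which splits its profit equally, is an $(n-1,0,\epsilon')$-\emph{equilibrium with virtual payoffs} (EVP)~\cite{EVP}. This means that, with overwhelming probability, no coalition of at most $n-1$ parties gains more than $\epsilon'$ by deviating. Over $N$ rounds, their $\epsilon'$ contains a term of order $N^{3/4}\log\kappa$ for fluctuations of the rewards and a term of order $N$ for checking payments. So the permitted gain per round does not vanish. Their theorem also leaves open whether decentralized equilibria exist alongside the pool.\\[2pt]
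\indent\emph{Our results.} We use the oracles and chain validity rules of~\cite{SZ}. The asymptotic bounds in this list treat all parameters other than $\kappa$ and $N$ as fixed.
\begin{enumerate}
\item We construct a single pool whose leader builds every instance, pays a fixed price per fruit, and is audited by the members at growing intervals. If mining breaks even for the whole network, the pool is an $(n-1,0,O(\sqrt{N\lambda}))$-EVP, where $\lambda/\log\kappa$ may tend to infinity arbitrarily slowly (Theorem~\ref{th:main}). As in~\cite{SZ}, the adversary must pay for transaction validation when it mines for itself. A variant of the pool resists all adversaries.
\item We show that this error is optimal among protocols that obey the same rule as the adversary, make $\Omega(N)$ mining queries with random nonces, and discard unsuccessful hashes (Theorem~\ref{th:lower}).
\item We show that centralization is forced. Let $t>n/2$, and take any $(t,0,o(N))$-EVP against adversaries that pay for validation, in which delivering messages first is worth $o(N)$. Then on average at most $n/t+o(1)$ parties validate transactions in a round (Theorem~\ref{th:central}). In the FruitChain protocol, all $n$ do.
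\end{enumerate}
The rules of the pool have to change, because under equal splitting a member can stop hashing and keep almost all of its income. Proposition~\ref{prop:free} turns this into a counterexample to the theorem of~\cite{SZ} as stated. Theorem~\ref{th:main} restores their conclusion that a completely centralized EVP exists. Besides lowering the error, it improves on their theorem as follows.
\begin{itemize}
\item The expected profit of a hash query must cover a $\frac{1}{nq}$ fraction of the validation cost, where $q$ is a party's number of queries per round. In~\cite{SZ} it must cover more than a $\frac{1}{\sqrt n\,q}$ fraction of the whole instance cost.
\item The coalition may have any size below $n$, adapt its hash rate, withhold, fork, and know the last round. The proof in~\cite{SZ} treats exactly $n-1$ parties with a constant hash rate, and sets some delaying strategies aside.
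\item The leader need not be activated first in each round.
\item Our variant for unrestricted adversaries confirms transactions. The variant proposed for them in~\cite{SZ} ignores all input transactions.
\end{itemize}
The price is latency: a transaction may wait $O(\sqrt N)$ rounds. The wait drops to $O(\lambda)$ rounds if the adversary must pay for all three instance tasks whenever it mines for itself.\\[2pt]
\indent\emph{Other related work.} The EVP notion is due to Kiayias and Stouka~\cite{EVP}. For adversaries that fix their query rate in advance, they show that FruitChain is an EVP when only hashing is charged. They also show that a single pool is an EVP in Bitcoin when processing transactions is costly. After~\cite{SZ}, Srivastava and Gujar~\cite{decent} showed that a risk-averse newcomer to FruitChain still prefers a pool to solo mining; their game concerns one entering miner. Mueller-Frank, Pan and Tamuz~\cite{inertial} give an equilibrium for Bitcoin mining that resists selfish mining when no miner has a majority, a regime to which Theorem~\ref{th:central} does not apply. Centralization driven by costs is studied in other models in~\cite{oligopoly,rss}, and the cooperative stability of pools in~\cite{lewenberg}.

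Several of our ingredients are classical. Free riding in pools, and paying per share to prevent it, are well known~\cite{rosenfeld,fisch}. The idea that slight shirking hides within statistical fluctuations goes back at least to Radner~\cite{radner}. The averaging step in Theorem~\ref{th:central} is the easy direction of the Bondareva--Shapley theorem~\cite{shapley}.

\section{Framework}\label{sec:framework}

We recall the framework of~\cite{EVP,SZ}, which builds on~\cite{backbone}.

\subsection{Notation}
The security parameter is $\kappa$, and logarithms are natural unless a base is shown. An event holds with \emph{overwhelming probability} if it fails with probability $\negl(\kappa)=\kappa^{-\omega(1)}$. The integers $n\geq2$, $q\geq1$ and $N\geq\kappa$ are polynomially bounded in $\kappa$. We speak of \emph{fixed parameters} when $n$, $q$, the mining probabilities, the reward and the costs do not depend on $\kappa$.

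\subsection{Protocol Execution Model}
An \emph{$N$-admissible} environment $\mc Z$ runs parties $P_1,\dots,P_n$ for $N$ rounds. In each round it activates them one after another and gives them transactions. A probabilistic polynomial-time (PPT) adversary $\mc A$ controls a set $\C$ of parties, chosen at the start. The other parties are \emph{honest}.

Parties communicate by \emph{diffusing} messages. A message diffused by an honest party reaches everybody, including the sender, by the end of the round. Diffused messages are read in the next round. The adversary may reorder messages and may deliver its own to only some parties. A pool also has authenticated channels between its leader and each other party. We write $\mc H_\C$ for the adversary that follows the protocol but delivers its messages first, and $\mc E_{\mc Z,\mc A}$ for the execution with $\mc Z$ and $\mc A$.

Each oracle query has a positive cost. Nothing else is charged.

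\subsection{Coalition-safe Equilibria with Virtual Payoffs}
The utility of $\C$ is its \emph{profit}, that is, its rewards minus the cost of its queries. Rewards depend on whose view of the ledger is used. We write $U^{\msf{max}}_\C$ and $U^{\msf{min}}_\C$ for the largest and smallest profit over the final views of the honest parties.

\begin{definition}[\cite{EVP}]\label{def:evp}
A protocol is a \emph{$(t,\epsilon,\epsilon')$-EVP} w.r.t.\ a class of PPT adversaries if, for every $N$-admissible $\mc Z$ and every $\mc A$ in the class with $|\C|\leq t$,
\[
\umax\leq\umin+\epsilon\,|\umin|+\epsilon'
\]
with overwhelming probability. The two executions are independent.
\end{definition}

\section{The FruitChain Protocol}\label{sec:fruitchain}

\subsection{Parameterization and Basic Concepts}
The protocol uses a random oracle with $2\kappa$-bit outputs, a collision resistant hash function $\msf d$, probabilities $0<p_b\leq p_f\leq\frac12$, and a recency parameter $r$ with $r\kappa\geq5$.

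An \emph{instance} is a tuple $(h_{-1},h_f,\msf{dig},\msf m)$, where $\msf m$ is a \emph{record} of transactions. A miner adds a $\kappa$-bit nonce to form a \emph{header}. The hash of the header is its \emph{reference}. If the last $\kappa$ bits of the reference are below a target, which happens with probability $p_f$, then the header and its reference form a valid \emph{fruit}. If the first $\kappa$ bits are below another target, which happens independently with probability $p_b$, then together with a set $\mathbf F$ of valid fruits such that $\msf d(\mathbf F)=\msf{dig}$ they form a valid \emph{block}. A fruit \emph{hangs from} the block whose reference is the fruit's \emph{pointer} $h_f$.

A chain is \emph{valid} if it starts with the genesis block, every later block is valid and has the reference of its predecessor as $h_{-1}$, and every fruit in the block at height $j$ hangs from a block of the same chain at height greater than $j-r\kappa$. The last block is the \emph{tip}. The \emph{ledger} of the chain is the sequence of records of its distinct fruits.

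\subsection{The FruitChain Protocol in the EVP Framework}\label{subsec:oracles}
The parties have the following oracles~\cite{SZ}. A query to $\Or{x}$ costs $\cost{x}$. In a round, a party may query $\Or{ro}$ up to $q$ times and each other oracle once.
\begin{enumerate}
\item $\Or{ro}$ is the random oracle.
\item $\Or{lc}$ returns a longest valid chain formed from the blocks that the party has submitted so far, together with its ledger. It keeps the party's current chain unless a longer one exists.
\item $\Or{fs}$ takes a chain and a set of fruits. It returns the set $\mathbf F_{\msf{rec}}$ of those valid fruits that are not in the chain and hang from one of its last $r\kappa$ blocks, together with $\msf d(\mathbf F_{\msf{rec}})$.
\item $\Or{tx}$ takes transactions and a ledger, and returns a record of the valid transactions.
\item $\Or{ltx}$ tells whether a given transaction is valid and belongs to a given record.
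\end{enumerate}
In the FruitChain protocol $\fruitp$, every party builds its own instance in every round using $\Or{lc}$, $\Or{fs}$ and $\Or{tx}$. It then makes $q$ mining queries and diffuses what it finds.\\[2pt]
\indent\emph{Assignment of rewards.} Our adversaries can fork the chain, so we make the accounting explicit. The \emph{view} of a party is a longest valid chain formed from the diffused blocks delivered to it. Each distinct fruit in the view mints $R_f$ for the party named in the \emph{coinbase} transaction of its record. Money moves between the $n$ parties only through \emph{payments}. A payment is a transaction with a payer, a serial number, and nonnegative amounts for other parties. Only the payer can create a valid payment, and, as in~\cite{SZ}, its validity can be checked with $\Or{ltx}$. A valid payment counts once if it is in the ledger of the view, and otherwise does not count. The reward of $\C$ is the amount minted for its parties plus their net receipts from payments.\\[2pt]
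\indent\emph{Negligible events.} We treat a fruit or block as invalid if no party has queried its header. This changes an execution only if someone guesses a $2\kappa$-bit hash. We also disregard hash collisions, and honest queries whose random nonce makes them coincide with an earlier query. All these events have negligible probability. Thus every fruit is \emph{mined} by the party that first queried its header, and the reference of a block determines the whole chain that ends in it.

\section{The Audited Pool Protocol}\label{sec:pool}

\subsection{Free Riding under Equal Splitting}
In the pool $\single$ of~\cite{SZ}, everybody mines on the leader's instance. When a block appears, the leader deducts its instance costs from the rewards of the fruits in the block, and divides any remainder equally among the $n$ parties. Members check their payments with $\Or{ltx}$. The pool breaks up only after a wrong payment, a missing instance, or a fruit or block built on a foreign instance.

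Theorem~1 of~\cite{SZ} assumes $p_b=\Omega(\frac1{nq})$, $p_f<\frac12$ and
\begin{equation}\label{eq:oldcond}
p_fR_f>\cost{ro}+\frac{\cost{lc}+\cost{fs}+\cost{tx}}{(1-n^{-1/4}\log\kappa)\sqrt n\,q}.
\end{equation}
It also assumes that the leader is activated first, and that the adversary is \emph{$\Or{tx}$-respecting}: in every round, each pool and each solo miner queries $\Or{tx}$. It asserts that $\single$ is an $(n-1,0,\epsilon')$-EVP, where the smallest $\epsilon'$ offered has order
\begin{equation}\label{eq:olderr}
\big((Nn)^{3/4}p_f\log\kappa+n\log^2\kappa\big)qR_f+Nn\,\cost{ltx}+\sqrt N\log\kappa\;\cost{lc}+\tfrac{\log^2\kappa}{n}(\cost{fs}+\cost{tx}).
\end{equation}
The proof reduces to coalitions of size $n-1$ by adding parties that follow the protocol. This step changes the utility being compared, since the added parties may lose what the original ones gain.

\begin{proposition}\label{prop:free}
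There are parameters satisfying the above assumptions for which \eqref{eq:olderr} is $o(N)$, while a single $\Or{tx}$-respecting member of $\single$ gains at least $(1-o(1))N$ with overwhelming probability.
\end{proposition}
\begin{proof}
Take $n=\kappa$, $N=\kappa^4$, $q=1$, $r=3$, $p_b=1/n$, $p_f=1/4$, $R_f=16$ and $\cost{ltx}=n^{-2}$, and let all other costs be $1$. The assumptions hold for large $\kappa$, and \eqref{eq:olderr} is $O(\kappa^{15/4}\log\kappa)=o(N)$. The following estimates hold with overwhelming probability by the Chernoff bounds.

If the member follows the protocol, at most $(1+o(1))Nn/4$ fruits are mined. The member receives at most $(4+o(1))N$ and spends at least $N$.

Now let the member follow the protocol except that it never queries $\Or{ro}$. The pool stays intact, and its leader queries $\Or{tx}$ in every round. The others mine a fruit in every round and a block in every $\kappa$ consecutive rounds. So all fruits except those of the last $O(\kappa)$ rounds are recorded and paid for, and there are $(1-o(1))Nn/4$ of them. The leader deducts at most $3N$ in total. The member therefore receives at least $(4-o(1))N-3N/n$ and spends at most $N/n^2$.
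\end{proof}

\subsection{Protocol Description}
Our pool consists of a \emph{leader} $P_L$ and $n-1$ \emph{members}. It has two parameters. The first is a set
\[
S\in\big\{\emptyset,\ \{\msf{tx}\},\ \{\msf{lc},\msf{fs},\msf{tx}\}\big\}
\]
of oracles that the leader queries in every round. The case $S=\{\msf{tx}\}$ corresponds to the theorem of~\cite{SZ}. The second is a number $\lambda=\omega(\log\kappa)$ with $\lambda\leq\log^2\kappa$. We put
\[
c=\sum_{\msf x\in S}\cost{x},\qquad \rho=nqp_f,\qquad w=R_f-\frac c\rho,\qquad \ell=\Big\lceil\frac{\lambda}{nqp_b}\Big\rceil .
\]
Here $\rho$ is the expected number of fruits in a round in which everybody mines, and $w$ is the price that the leader pays for a fruit.

Rounds are grouped into \emph{epochs}, and epoch $e=1,2,\dots$ has $\ell+e$ rounds. The first round of an epoch is its \emph{opening}, and the others are \emph{mining rounds}. The schedule does not depend on $N$. The first $\lceil\log_2n\rceil$ bits of a nonce are its \emph{tag}, which names a party. The protocol $\audit$ is given in Figures~\ref{fig:leader} and~\ref{fig:member}.\\[2pt]
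\indent\emph{Overview of $\audit$.} The price $w$ makes each member contribute $c/n$ per mining round, in expectation, to the leader's costs. A member that does not hash earns nothing, and the tags prevent anyone from claiming another party's fruit.

The main threat is a leader backed by most of the hashing power. It could pay the members and later publish a longer chain that keeps their fruits but drops the payments. To prevent this, each member checks once per epoch that its fruits hang from blocks whose chains contain its earlier payments. A chain that uses one of these fruits must then contain those payments too.

\begin{figure}[H]
\begin{mdframed}\small
\underline{\emph{The protocol $\audit$ for the leader $P_L$.}}\\[3pt]
Initially, $\chain$ consists of the genesis block.\\
$\blacktriangleright$ In round $T$ of epoch $e$:
\begin{enumerate}
\item Read the fruits and blocks reported in earlier rounds, including those of $P_L$.
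\item If $T$ is an opening or $\msf{lc}\in S$: submit these blocks to $\Or{lc}$ and update $\chain$; diffuse the blocks of $\chain$ not yet diffused; query $\Or{fs}$ on $\chain$ and these fruits to update $\mathbf F_{\msf{rec}}$ and its digest.
\item If $T$ is an opening and $e\geq3$: create the payment $\pay_{e-2}$, with serial number $e-2$. It gives each member $w$ for every distinct fruit in $\chain$ that has the member's tag and is built on an instance issued in epoch $e-2$. If $e\geq5$, also send the members $\pay_{e-4}$ and its position in the ledger, if it has one.
\item If $T$ is an opening or $\msf{tx}\in S$: query $\Or{tx}$ to update the record $\msf m$. Submit a coinbase that names $P_L$ and the epoch $e$, and all input transactions and own payments that are not yet in the ledger.
\item \emph{Issue} the instance $(h,h,\msf d(\mathbf F_{\msf{rec}}),\msf m)$, where $h$ is the reference of the tip of $\chain$. That is, send it to every member together with $\mathbf F_{\msf{rec}}$.
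\item If $T$ is a mining round, mine as in step 3 of Figure~\ref{fig:member}, with the tag of $P_L$.
\end{enumerate}
\end{mdframed}
\caption{The protocol $\audit$ for the leader.}\label{fig:leader}
\end{figure}

\begin{figure}[H]
\begin{mdframed}\small
\underline{\emph{The protocol $\audit$ for a member $P_i$.}}\\[3pt]
Let $\chain_{i,0}$ consist of the genesis block. Let $x_{i,e}$ count the fruits that $P_i$ mines for the pool in epoch $e$.\\
$\blacktriangleright$ In mining round $T$ of epoch $e$:
\begin{enumerate}
\item If $T$ is the first mining round of the epoch, perform \emph{audit $e$}. Submit to $\Or{lc}$ the blocks diffused in earlier rounds, obtain $\chain_{i,e}$, and check that:
\begin{enumerate}
\item $\chain_{i,e-1}$ is a prefix of $\chain_{i,e}$;
\item every pointer on which $P_i$ mined in epoch $e-1$ is the reference of a block of $\chain_{i,e}$ that is at least as high as the tip of $\chain_{i,e-1}$;
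\item if $e\geq5$, the payment sent by the leader has payer $P_L$ and serial number $e-4$, and gives $w\,x_{i,e-4}$ to $P_i$; moreover, $\Or{ltx}$ confirms that it is valid and lies in the indicated record of $\chain_{i,e}$.
\end{enumerate}
\item If the audit fails, or the leader did not send exactly one well-formed instance in round $T-1$, leave the pool for good. From the next round on, run $\fruitp$ with a coinbase that names $P_i$.
\item Otherwise, make $q$ queries to $\Or{ro}$ on the instance issued in round $T-1$. Each nonce is the tag of $P_i$ followed by fresh random bits. Report every fruit and block found to the leader only, and discard the other answers.
\end{enumerate}
\end{mdframed}
\caption{The protocol $\audit$ for a member.}\label{fig:member}
\end{figure}

\begin{remark}
The pool is completely centralized. The leader alone selects the chain, the fruits and the transactions, and every coinbase names it. All messages are used one round after they are sent, so the order of activation plays no role.
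\end{remark}

\section{$\audit$ as an EVP}\label{sec:main}

A miner that may skip validation at no penalty will do so; this is the verifier's dilemma~\cite{luu}. We therefore follow~\cite{SZ} in allowing some queries to be mandatory. Call a query to $\Or{ro}$, made by any party, a \emph{$\C$-query} if the coinbase in its header names a party in $\C$.

\begin{definition}\label{def:respect}
An adversary that controls $\C$ is \emph{$S$-respecting} if, with overwhelming probability, in every round that contains a $\C$-query each oracle in $S$ is queried by some party in $\C$.
\end{definition}

The adversary need not use the answers to these queries. Every adversary is $\emptyset$-respecting. An $\Or{tx}$-respecting adversary is $\{\msf{tx}\}$-respecting, given that, as in~\cite{SZ}, a party that mines for a coinbase of its own has left the leader's pool. The choice $S=\{\msf{lc},\msf{fs},\msf{tx}\}$ asks of the whole coalition what $\fruitp$ asks of each party.

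The hypothesis of our theorem says that the network breaks even when it pays $c$ once per round. If it fails, every round in which someone mines and $c$ is paid loses money in expectation. The three terms of the error have the following origins:
\begin{enumerate}[label=(\alph*)]
\item the first comes from fluctuations in the number of fruits;
\item the second comes from the $O(\sqrt N)$ openings and audits, and from the last few epochs, which are unpaid when the execution ends;
\item the third comes from the minimum epoch length and from lower-order terms in the tail bounds.
\end{enumerate}

\begin{theorem}\label{th:main}
Let $p_fR_f\geq\cost{ro}+\frac{c}{nq}$, and put $A=n(\cost{lc}+\cost{ltx})+\cost{fs}+\cost{tx}$. Then $\audit$ is an $(n-1,0,\epsilon')$-EVP w.r.t.\ all $S$-respecting adversaries, where
\[
\epsilon'=R_f\sqrt{8N\rho\lambda}+\sqrt{2N}\,(15\rho R_f+A)+(14\ell\rho+6n\lambda)R_f .
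\]
For fixed parameters, $\epsilon'=O(\sqrt{N\lambda})$.

Moreover, suppose that all parties follow the protocol. With overwhelming probability, every transaction that is given to the leader in a round $T$ and stays valid enters all views within $O(\ell+\sqrt T)$ rounds, and within $O(\ell)$ rounds if $\msf{lc}\in S$, provided the execution lasts that long.
\end{theorem}

\begin{proof}
Fix $\mc Z$ and a coalition $\C$ of any size $t\leq n-1$. Put
\[
\pi=p_fR_f-\cost{ro},\qquad u=q\pi-\frac cn .
\]
The hypothesis says that $u\geq0$. By the definition of $w$,
\begin{equation}\label{eq:price}
q(p_fw-\cost{ro})=u,\qquad qp_f(R_f-w)=\frac cn,\qquad 0<w\leq R_f .
\end{equation}
We show that $\C$ earns about $Ntu$ by following the protocol, and that no deviation earns much more.

Let $J$ be the epoch that contains round $N$. Since $\sum_{e<J}(1+e)\leq N-1$, we have $J\leq\sqrt{2N}$. So every epoch of the execution has at most $M:=\ell+\sqrt{2N}$ rounds. Let
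\[
D=R_f\big(\sqrt{2N\rho\lambda}+\lambda\big).
\]
Since $\lambda=\omega(\log\kappa)$, a union of polynomially many events of probability at most $\exp(-\lambda)$ has negligible probability.

We first describe the executions in which nobody deviates. Let $\chain_e$ be the leader's chain after the opening of epoch $e$.

\begin{claim}\label{cl:honest}
Suppose that all parties follow $\audit$, with any order of delivery within rounds. With overwhelming probability:
\begin{enumerate}[label=(\roman*)]
\item the leader's chain only grows, and at the end of each round it is the view of every party;
\item for $e\leq J$, $\chain_e$ contains all fruits mined in epochs up to $e-2$, and all payments $\pay_k$ with $k\leq e-4$;
\item $\pay_k$ gives $w\,x_{i,k}$ to each member $P_i$, and no member leaves;
\item the latency bounds of the theorem hold.
\end{enumerate}
\end{claim}

\noindent\textit{Proof of Claim~\ref{cl:honest}.}
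Sample in advance the outcomes of the $nq$ queries scheduled for each mining round. A given run of $\ell$ consecutive mining rounds has no block with probability at most $\exp(-\ell nqp_b)\leq\exp(-\lambda)$. The same holds for fruits, since $p_f\geq p_b$. So we may assume that every such run, and hence every complete epoch, yields both a block and a fruit. The following observations hold up to the first time a member leaves, and they will show that this never happens.

\emph{Growth.} Every block is mined on a tip that the leader has held. By induction, all these tips lie on its current chain, so only a child of the current tip gives a longer chain. Thus the chain changes only by gaining one block, at most once per round. The leader diffuses exactly these blocks, which gives (i).

\emph{No fruit expires.} Let a fruit be mined in round $T$ and hang at height $j$. Then $j$ was the leader's height in round $T-1$. The leader reaches height $j+2$ in round $T+1$ at the earliest, and by then it has read the fruit. It recomputes $\mathbf F_{\msf{rec}}$ whenever its chain changes. Hence the block at height $j+3$ contains the fruit, unless an earlier block does. As $r\kappa\geq5$, recency never excludes a fruit or invalidates a block.

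\emph{Inclusion.} Let $e+2\leq J$. At the opening of epoch $e+1$ the leader has read everything mined before. So no block of an earlier epoch is higher than the tip of $\chain_{e+1}$, while every block of epoch $e+1$ is higher. Therefore $\chain_{e+2}$ is longer than $\chain_{e+1}$, and its first new block was mined in epoch $e+1$. That block contains all fruits of epochs up to $e$ that are not in $\chain_{e+1}$.

It follows that $\pay_k$, created at the opening of epoch $k+2$, gives $w\,x_{i,k}$ to $P_i$. This payment is in the record of the first fruit of epoch $k+2$, and hence in $\chain_{k+4}$. This proves (ii).

\emph{Audits.} By (i), $\chain_{i,e}=\chain_e$, so check (a) succeeds. The pointers used in epoch $e-1$ are tips that the leader held during that epoch, so check (b) succeeds. Check (c) succeeds by the previous paragraph. No member leaves, and (iii) follows.

\emph{Latency.} A transaction received in epoch $e$ is in the first fruit of epoch $e+1$, unless it is already in the ledger. So it is in $\chain_{e+3}$, and $e\leq\sqrt{2T}$ gives the first bound. If $\msf{lc}\in S$, the transaction is in every instance from round $T$ until it is recorded. Any $2\ell$ consecutive rounds contain $\ell$ mining rounds. So a fruit carries the transaction within $O(\ell)$ rounds, and the chain gains a block every $O(\ell)$ rounds. As shown above, three further blocks suffice to include that fruit.\hfill$\dashv$\medskip

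Next we bound the profit of a compliant coalition from below.

\begin{claim}\label{cl:lower}
With overwhelming probability,
\[
\umin\geq Ntu-D-(4M+J)\rho R_f-JA .
\]
\end{claim}

\noindent\textit{Proof of Claim~\ref{cl:lower}.}
Assume the conclusions of Claim~\ref{cl:honest}. Each fruit in the final chain mints $R_f$ for the leader and causes at most one transfer of $w\leq R_f$ from the leader to its miner. There are no other transfers. So every fruit contributes a nonnegative amount to the reward of $\C$.

All fruits of epochs up to $J-4$ are recorded and paid for. If $P_L\notin\C$, such a fruit contributes $w$ when its miner is in $\C$, and $0$ otherwise. If $P_L\in\C$, it contributes $R_f$ when its miner is in $\C$, and $R_f-w$ otherwise. By \eqref{eq:price}, the expected contribution of a mining round in these epochs is
\[
g=\begin{cases}
tqp_fw=tu+tq\cost{ro}, & P_L\notin\C,\\[2pt]
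tqp_fR_f+(n-t)\frac cn=tu+tq\cost{ro}+c, & P_L\in\C.
\end{cases}
\]
In both cases $0\leq g\leq\rho R_f$. These epochs contain at least $N-4M-J$ mining rounds. We apply \eqref{eq:freedman} of Appendix~\ref{app:bounds} to the outcomes sampled in advance. With overwhelming probability, the reward of $\C$ is at least $Ng-(4M+J)\rho R_f-D$.

In each round $\C$ spends at most $g-tu$ on $\Or{ro}$ and on the leader's queries to the oracles in $S$. Its remaining queries are made at openings and audits, and cost at most $A$ per epoch. Subtracting these costs gives the claim.\hfill$\dashv$\medskip

Now let $\mc A$ be any $S$-respecting adversary that controls $\C$. Number the queries to $\Or{ro}$ in the order in which they are made. Let $I_k$ indicate that the answer to the $k$-th query meets the fruit target. We give this query a \emph{value} $v_k$. A repeated query has value $0$, and a new query has the value in the following table.
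\begin{center}
\begin{tabular}{l|cc}
 & $\C$-query & other query\\\hline
made by a party in $\C$ & $R_f$ & $w$\\
made by an honest party & $R_f-w$ & $0$
\end{tabular}
\end{center}
The value is determined before the query is answered. The next claim bounds the reward of $\C$ in all valid chains at once, so we need not analyze which fork wins.

\begin{claim}\label{cl:account}
With overwhelming probability, in every valid chain formed from the blocks of $\mc E_{\mc Z,\mc A}$, the reward of $\C$ is at most
\[
\sum_kv_kI_k+(10\rho M+5n\lambda)R_f .
\]
\end{claim}

\noindent\textit{Proof of Claim~\ref{cl:account}.}
An honest member makes at most $qM$ mining queries in an epoch. By \eqref{eq:chernoff}, we may assume that
\begin{equation}\label{eq:epoch}
x_{i,e}\leq2qp_fM+\lambda\qquad\text{for every honest member $P_i$ and every $e\leq J$.}
\end{equation}
Let $\chain^*$ be a valid chain. We distinguish two cases.

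\textbf{Case 1:} $P_L\notin\C$. Honest parties then make no $\C$-queries. So each fruit that mints for $\C$ was mined by $\C$, in a query of value $R_f$. The only other income of $\C$ comes from the leader's payments. The leader pays $\C$ only for fruits that are built on its own instances and carry a tag of $\C$. It pays for each such fruit at most once, because the coinbase determines the epoch. Honest parties use only their own tags on these instances. So each such fruit was mined by $\C$, in a query of value $w$. The reward is therefore at most $\sum_kv_kI_k$.

\textbf{Case 2:} $P_L\in\C$. Honest parties then create no payments, and make $\C$-queries only while they are in the pool. For an honest member $P_i$, let $y_i$ be the number of distinct fruits in $\chain^*$ that $P_i$ mined for the pool. Let $z_i$ be the amount that $\C$ pays to $P_i$ in $\chain^*$. A fruit that mints for $\C$ comes from a query of value $R_f$ if its miner is in $\C$, and of value $R_f-w$ otherwise. So the reward of $\C$ is at most
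\begin{equation}\label{eq:debt}
\sum_kv_kI_k+\sum_{P_i\notin\C}(wy_i-z_i).
\end{equation}

Fix $P_i\notin\C$, and let $e^*$ be the last audit that it passed, with $e^*=0$ if there is none. It mined for the pool only in epochs up to $e^*$. Let $f$ be the largest epoch below $e^*$ in which $P_i$ mined a fruit of $\chain^*$, with $f=0$ if there is none. Putting $x_{i,0}=0$, we have
\[
y_i\leq x_{i,e^*}+\sum_{1\le e\leq f}x_{i,e}.
\]
Suppose that $f\geq1$, and take such a fruit from epoch $f$. Since $f+1\leq e^*$, audit $f+1$ was passed. By checks (a) and (b), the fruit hangs from a block $\mathbf B$ whose chain has $\chain_{i,f}$ as a prefix. Since $\chain^*$ is valid and contains the fruit, it contains $\mathbf B$. Hence $\chain_{i,f}$ is a prefix of $\chain^*$. By check (a), so is $\chain_{i,e}$ for every $e\leq f$.

Thus $\chain^*$ contains all payments that $P_i$ verified in audits up to $f$. They are distinct, because their serial numbers differ. By check (c),
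\[
z_i\geq w\sum_{1\le e\leq f-4}x_{i,e},
\]
and this also holds trivially when $f=0$. So only the epochs $f-3,\dots,f$ and $e^*$ can be unpaid. By \eqref{eq:epoch}, $wy_i-z_i\leq5R_f(2qp_fM+\lambda)$. Summing over the fewer than $n$ honest members in \eqref{eq:debt} gives the claim.\hfill$\dashv$\medskip

It remains to compare the values of the queries with their costs.

\begin{claim}\label{cl:upper}
With overwhelming probability,
\[
\umax\leq Ntu+D+(10\rho M+5n\lambda)R_f .
\]
\end{claim}

\noindent\textit{Proof of Claim~\ref{cl:upper}.}
Fix a round $T$. Let $Q_T\leq tq$ be the number of queries that $\C$ makes to $\Or{ro}$ in it. Let $G_T$ be the sum of $p_fv_k$ over all queries of the round, minus what $\C$ spends in the round. If the round has no $\C$-query, then \eqref{eq:price} and $u\geq0$ give
\[
G_T\leq Q_T(p_fw-\cost{ro})\leq tu .
\]
Otherwise $\C$ also spends at least $c$ on the oracles in $S$. The honest parties make at most $(n-t)q$ queries, each of value at most $R_f-w$. Since $\pi\geq0$,
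\[
G_T\leq Q_T\pi+(n-t)qp_f(R_f-w)-c\leq tq\pi+(n-t)\frac cn-c=tu .
\]
These inequalities hold however $\mc A$ chooses its queries. By \eqref{eq:freedman}, with overwhelming probability $\sum_kv_kI_k\leq\sum_kp_fv_k+D$. Hence $\sum_kv_kI_k$ exceeds the total cost of $\C$ by at most $\sum_TG_T+D\leq Ntu+D$. Every honest view is a valid chain, so Claim~\ref{cl:account} completes the proof.\hfill$\dashv$\medskip

By Claims~\ref{cl:lower} and~\ref{cl:upper}, with overwhelming probability
\[
\umax-\umin\leq2D+(14M+J)\rho R_f+JA+5n\lambda R_f .
\]
The right-hand side is at most $\epsilon'$, because $J\leq\sqrt{2N}$, $M=\ell+\sqrt{2N}$ and $n\geq2$. The latency bounds are part (iv) of Claim~\ref{cl:honest}.
\end{proof}

\begin{remark}\label{rem:any}
Fix the parameters, and let $\varphi=\omega(\sqrt{N\log\kappa})$ be any target error. The choice $\lambda=\min\{\log^2\kappa,\ \varphi\sqrt{(\log\kappa)/N}\}$ satisfies $\lambda=\omega(\log\kappa)$ and gives $\epsilon'=o(\varphi)$.
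\end{remark}

\section{Limits on Other EVPs}\label{sec:limits}

In this section the parameters are fixed. A \emph{protocol} is any PPT strategy profile for the $n$ parties over the oracles and ledger rules of Section~\ref{sec:fruitchain}. It may use any pools and payments, and it may depend on $N$.

\subsection{A Matching Lower Bound on the Error}
A protocol has \emph{standard mining} if every query to $\Or{ro}$ uses a nonce with at least $\kappa/2$ fresh random bits, and the party discards the nonce and the answer unless they give a fruit or a block. The protocols $\fruitp$, $\single$ and $\audit$ are all of this kind.

\begin{theorem}\label{th:lower}
Let the parameters be fixed, let $t\leq n-1$, and let $\Pi$ have standard mining. Let $\C$ be a coalition of at most $t$ parties such that $\mc H_\C$ always meets the condition of Definition~\ref{def:respect}. Suppose that, for some $N$-admissible $\mc Z$ and some integer $Q=\Omega(N)$, the coalition makes at least $Q$ queries to $\Or{ro}$ in $\mc E_{\mc Z,\mc H_\C}$ with probability at least $\frac12$. If $\Pi$ is a $(t,0,\epsilon')$-EVP w.r.t.\ all $S$-respecting adversaries, then $\epsilon'=\omega(\sqrt{N\log\kappa})$.
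\end{theorem}

\begin{proof}
Let $p=1-(1-p_f)(1-p_b)\leq\frac34$ be the probability that a query \emph{succeeds}, that is, gives a fruit or a block. Fix any constant $a>0$ and put $\gamma=a\sqrt{(\log\kappa)/(pQ)}$. For large $\kappa$ we have $\gamma\leq\frac12$.

The adversary $\mc A$ simulates $\mc H_\C$ with one change. It skips each of the first $Q$ mining queries independently with probability $\gamma$, and tells the simulated party that the query failed. A simulated run in which no discarded nonce reappears is a possible run of $\mc H_\C$, and skipping a query creates no new obligation. So $\mc A$ is $S$-respecting.

A discarded nonce reappears with negligible probability. Up to this error, both $\mc E_{\mc Z,\mc H_\C}$ and the simulated run are the same function of two independent inputs. The first input is the vector in $\{0,1\}^Q$ that says which of the coalition's first $Q$ queries succeed. The second is all remaining randomness, including the nonces and answers of successful queries, and it has the same law in both runs. The bits of the vector are independent. Their mean is $p$ in $\mc E_{\mc Z,\mc H_\C}$ and $p'=(1-\gamma)p$ in the simulated run. Let $\mu$ and $\nu$ be the respective laws of the pair of inputs. Then
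\[
E_\nu\Big[\Big(\frac{d\mu}{d\nu}\Big)^2\Big]=\Big(1+\frac{(p-p')^2}{p'(1-p')}\Big)^Q\leq(1+8\gamma^2p)^Q\leq\kappa^{8a^2}.
\]
By the Cauchy--Schwarz inequality, $\nu(X)\geq\mu(X)^2\kappa^{-8a^2}$ for every event $X$.

Let $Y$ be the event that the coalition makes at least $Q$ mining queries, and let $m$ be a median of $\umin$ conditioned on $Y$. Let $X$ be the event that $Y$ holds and $U^{\msf{min}}_\C\geq m$. For large $\kappa$,
\[
\mu(X)\geq\tfrac15\qquad\text{and}\qquad\Pr[\umin\leq m]\geq\tfrac14 .
\]
So the simulated run, in which skipped queries are counted and charged, lies in $X$ with probability at least $\frac1{25}\kappa^{-8a^2}-\negl(\kappa)$. Of the $Q$ coins of $\mc A$, at least $\gamma Q/2$ call for a skip, except with probability $\exp(-\gamma Q/8)=\negl(\kappa)$. When both events occur, all $Q$ coins are used, and the true profit of $\C$ is at least $m+\gamma Q\cost{ro}/2$.

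The two executions in Definition~\ref{def:evp} are independent. Hence, with probability at least $\frac1{100}\kappa^{-8a^2}-\negl(\kappa)$,
\[
\umax-\umin\geq\frac{a\,\cost{ro}}2\sqrt{\frac{Q\log\kappa}p}.
\]
This probability is inverse polynomial, so $\epsilon'$ is at least the right-hand side for all large $\kappa$. Since $a$ was arbitrary and $Q=\Omega(N)$, the theorem follows.
\end{proof}

By Remark~\ref{rem:any}, the single pool attains every error that Theorem~\ref{th:lower} leaves possible. The lower bound already holds for $t=1$, while the pool resists $n-1$ parties.

\subsection{Stability against Majorities Forces Centralization}
Fix a protocol $\Pi$ and an $N$-admissible $\mc Z$, and consider the execution without corruptions. Let $U_i$ be the profit of $P_i$ in the view of $P_1$. Let $W$ be the expected amount that all parties together spend on oracles other than $\Or{ro}$.

Definition~\ref{def:evp} compares a deviation with an execution in which the coalition delivers its messages first. We measure what this privilege is worth by
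\[
\Delta_t=\max_{|\C|=t}\Big(E[\umin]-\sum_{P_i\in\C}E[U_i]\Big).
\]
For example, $\Delta_t=0$ if compliant parties always end with the same view and the order of delivery does not affect their expected profits.

\begin{theorem}\label{th:central}
Let the parameters be fixed, with $p_fR_f\geq\cost{ro}$ and $n/2<t\leq n-1$. Let $\Pi$ be a protocol whose payments are polynomially bounded. If $\Pi$ is a $(t,0,\epsilon')$-EVP w.r.t.\ all $S$-respecting adversaries, then
\[
W\leq\frac nt\Big(Nc+\epsilon'+\Delta_t+\frac{p_f}{p_b}R_f\Big)+\negl(\kappa).
\]
In particular, if $S=\{\msf{tx}\}$ and $\epsilon'+\Delta_t\leq o(N)$, then the expected number of parties that query $\Or{tx}$ in a round, averaged over the rounds, is at most $n/t+o(1)$.
\end{theorem}

\begin{proof}
Let $|\C|=t$ and $\pi=p_fR_f-\cost{ro}\geq0$. Consider the following adversary. In each round it queries every oracle in $S$ once, so it is $S$-respecting. It spends all its $Ntq$ mining queries on a private chain that starts at the genesis block, with a coinbase in $\C$ and no payments. Each query extends the current private tip, uses that tip as its pointer, and commits to all private fruits not yet included. The adversary mined all these objects itself, so it needs no further oracle queries to check them. It sends nothing until round $N$, when it diffuses the chain to everybody.

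The height of this chain is binomial with mean $Ntqp_b$. The honest parties make at most $N(n-t)q$ mining queries, and they read no private block before the execution ends. Since $t>n-t$, the Chernoff bounds show that, with overwhelming probability, the private chain is the final view of every honest party.

A private fruit is left out of the chain only if no later query gives a block. The expected number of such fruits is at most $\sum_{j\geq0}p_f(1-p_b)^j=p_f/p_b$. All profits are polynomially bounded, so negligible events change their means negligibly. Therefore
\[
E[\umax]\geq N(tq\pi-c)-\frac{p_f}{p_b}R_f-\negl(\kappa).
\]
Taking expectations in Definition~\ref{def:evp} and using the definition of $\Delta_t$, we get
\[
\sum_{P_i\in\C}E[U_i]\geq N(tq\pi-c)-\frac{p_f}{p_b}R_f-\epsilon'-\Delta_t-\negl(\kappa).
\]
Average this over all coalitions of size $t$. The left-hand side becomes $\frac tn\sum_{i=1}^nE[U_i]$.

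Payments cancel in $\sum_iU_i$. There are at most $Nnq$ mining queries, and each costs $\cost{ro}$ and mints at most $p_fR_f$ in expectation. So $\sum_iE[U_i]\leq Nnq\pi-W+\negl(\kappa)$. Combining the two bounds proves the inequality. The last statement follows because the expected number of queries to $\Or{tx}$ is at most $W/\cost{tx}$.
\end{proof}

\begin{remark}\label{rem:reuse}
Let $S=\{\msf{tx}\}$, $n\geq3$ and $t=n-1$. Our pool has $W\leq N\cost{tx}+O(\sqrt N)$, and Theorem~\ref{th:central} allows only a factor $\frac n{n-1}$ more in the leading term. The theorem also explains why our leader reuses old answers of $\Or{fs}$. If $\cost{fs}>\cost{tx}/(n-1)$, every protocol that queries both $\Or{tx}$ and $\Or{fs}$ in each round has $\epsilon'+\Delta_{n-1}=\Omega(N)$.
\end{remark}

\section{Discussion}\label{sec:discussion}

Our results support the thesis of~\cite{SZ} that low variance does not keep a PoW system decentralized. Among the protocols covered by Theorem~\ref{th:lower}, none has an asymptotically smaller error than the single pool. If validation must be paid for in every round, Theorem~\ref{th:central} shows that stability against a majority leaves room for fewer than two validators per round on average, unless the order of delivery is worth a linear amount.

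These conclusions depend on the cost model. Oracle queries have flat prices and blocks have no size limit. When $\msf{lc}\notin S$, our pool uses both facts, since it puts the fruits of a whole epoch into one block. With $S=\{\msf{lc},\msf{fs},\msf{tx}\}$ it produces a block every $O(\ell)$ rounds and has the same error, but against a smaller class of adversaries. Prices that grow with the size of a query deserve a separate study.

We have not shown that a latency of order $\sqrt N$ is necessary when $S=\{\msf{tx}\}$. Theorem~\ref{th:central} also says nothing about $t\leq n/2$, where the other parties could try to punish a breakaway pool by excluding its fruits. Whether such punishment can sustain decentralized validation, without giving up the fairness of FruitChain, remains open.

\appendix
\section{Concentration bounds}\label{app:bounds}

Let $X$ be binomial. The Chernoff bounds state that, for $0<\delta<1$,
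\[
\Pr[X\geq(1+\delta)E[X]]\leq\exp(-\delta^2E[X]/3),\qquad
\Pr[X\leq(1-\delta)E[X]]\leq\exp(-\delta^2E[X]/2).
\]
Also $E[\exp X]\leq\exp(2E[X])$, so Markov's inequality gives
\begin{equation}\label{eq:chernoff}
\Pr[X\geq2E[X]+\lambda]\leq\exp(-\lambda).
\end{equation}

Let $X_1,X_2,\dots$ be a finite martingale difference sequence with $|X_k|\leq b$, whose conditional variances sum to at most $V$. Freedman's inequality~\cite{freedman} states that
\[
\Pr\Big[\sum_kX_k\geq x\Big]\leq\exp\Big(-\frac{x^2}{2V+2bx/3}\Big)\qquad\text{for all }x>0.
\]
For $x=\sqrt{2V\lambda}+b\lambda$, the right-hand side is at most $\exp(-\lambda)$.

We apply this to at most $Nnq$ indicators $I_k$ with weights $v_k\in[0,R_f]$, padding the sequence with zero weights. Each $v_k$ is determined by the past, and $I_k$ has conditional mean $p_f$ whenever $v_k\neq0$. Taking $X_k=\pm v_k(I_k-p_f)$, $b=R_f$ and $V=N\rho R_f^2$ gives
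\begin{equation}\label{eq:freedman}
\Pr\Big[\Big|\sum_kv_k(I_k-p_f)\Big|\geq R_f\big(\sqrt{2N\rho\lambda}+\lambda\big)\Big]\leq2\exp(-\lambda).
\end{equation}

\end{document}
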